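# COMPLETING HARD CORE AND STRAUSS PROCESSES TO POISSON PROCESSES OF POLYLOGARITHMIC INTENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** A repulsive point process with activity $z$ can be turned into a Poisson process of intensity $z$ by adding points, but for large $z$ the added points vastly outnumber the original ones. We ask how many points really have to be added. We consider pairwise interaction processes with a non-decreasing, non-trivial interaction function of finite range, such as the hard core and Strauss processes. For large $z$, we prove that every such Gibbs process on $\mathbb R^d$ can be completed to a Poisson process of intensity $(\log z)^\kappa$, where $\kappa$ is large but depends only on $d$. No uniqueness, mixing or stationarity is assumed. For finite processes the same intensity suffices outside a boundary layer of polylogarithmic width. On a bounded window the completion is explicit, and it gives a Poisson process if and only if the model is correct. An intensity of order $\log z$ is always necessary, and for hard discs in the plane order $(\log z)^2$ is necessary. Without monotonicity, no power of $\log z$ need suffice.

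*Keywords and phrases:* complementary point process, hard core process, local stability, random superposition, stochastic domination, Strauss process.

## 1. Introduction.

A point process $X$ can be *completed* to a Poisson process if there is a point process $Y$, possibly depending on $X$, such that $X\cup Y$ is Poisson. Equivalently, the Poisson process stochastically dominates $X$. Georgii and Küneth (1997) showed that any upper bound on the Papangelou intensity of $X$ can serve as the Poisson intensity. This domination underlies perfect simulation (Kendall and Møller, 2000) and disagreement percolation (Hofer-Temmel, 2019; Last and Otto, 2023). Møller and Berthelsen (2012) constructed a complementary process $Y$ from a spatial birth-death process and used $X\cup Y$ for model checking.

For a repulsive process with activity $z$, the best bound on the Papangelou intensity is $z$ itself. Yet a hard core process has a bounded number of points per unit volume, and a Strauss process has $O(\log z)$ on average. Møller and Berthelsen (2012, Remark 5) point out that densely packed data therefore drown in their complementary process, and they regard this as an inherent limitation of their procedure.

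In this paper we ask whether every completion has to be so large. The answer is no. Section 2 specifies the models, which have a non-decreasing pair interaction function of finite range, and describes a superposition obtained by sweeping a hyperplane through the window. Section 3 states that for large $z$, away from the boundary, this superposition needs only the intensity $(\log z)^\kappa$, with $\kappa=\kappa(d)$. The result covers every Gibbs process on $\mathbb R^d$ for these models, whether or not there is a phase transition. Section 4 contains the proof. Section 5 gives lower bounds of order $\log z$ in general and $(\log z)^2$ for hard discs, so the least possible intensity lies between two powers of $\log z$. Appendix A contains two deferred proofs and examples concerning the assumptions.

The sweep itself is not new. It reverses the sequential thinning of Hofer-Temmel (2019), Hofer-Temmel and Houdebert (2019) and Last and Otto (2023, Theorem 4.3), and for temporal processes it is the complementing procedure of Gerhard and Gerstner (2010). The thinning is governed by a ratio of partition functions, which Last and Otto (2023, Lemma 4.1) bound by $z$. Our contribution is a polylogarithmic bound on this ratio, valid whatever configuration lies behind the hyperplane. For $d\ge2$ we know of no earlier domination result for these models with an intensity of smaller order than $z$. The proof borrows two devices: auxiliary pair variables in the spirit of Edwards and Sokal (1988), and deformations that respect clusters of nearly touching particles, as in Richthammer (2007).

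## 2. Preliminaries.

### 2.1. *Assumptions.*

Let $d\ge1$. Write $B(u,r)$ for a closed ball, $|A|$ for Lebesgue measure, $n(x)$ for the cardinality of $x$, $v_1$ for the first coordinate of $v\in\mathbb R^d$, and $e_1$ for the first unit vector. For a bounded Borel set $A$, define a measure $\nu_A$ on the finite subsets of $A$ by
$$\int F\,\mathrm d\nu_A=\sum_{n\ge0}\frac1{n!}\int_{A^n}F(\{y_1,\dots,y_n\})\,\mathrm dy_1\cdots\mathrm dy_n .$$
Densities of point processes on $A$ are taken with respect to $\nu_A$.

We assume that the interaction function $\gamma:[0,\infty)\to[0,1]$ satisfies
$$\gamma\text{ is non-decreasing and right-continuous},\qquad \gamma(1)=1,\qquad \gamma(r_0)<1\text{ for some }r_0>0. \tag{1}$$
Any finite range can be scaled to one. The Strauss process has $\gamma$ constant on $[0,1)$, and the hard core process has $\gamma=0$ there.

Given a bounded Borel set $S$ and a measurable function $a:S\to[0,z]$, the *finite process* has density $f$ proportional to
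$$h(x)=\prod_{v\in x}a(v)\prod_{\{v,v'\}\subseteq x}\gamma(|v-v'|). \tag{2}$$
A point process $X$ on $\mathbb R^d$ is a *Gibbs process with activity* $z$ if, for every bounded Borel set $S$, the conditional law of $X\cap S$ given $X\setminus S$ is that of the finite process with $a(v)=z\prod_{p\in X\setminus S}\gamma(|v-p|)$.

### 2.2. *Superposition along a sweep.*

Let $f$ be any density on $S$ with $f(x\cup\{u\})\le zf(x)$. Put $A_r=\{v\in S:v_1\ge r\}$ and $x_u=\{v\in x:v_1<u_1\}$, and define
$$Z_r(w)=\int f(w\cup y)\,\nu_{A_r}(\mathrm dy),\qquad 
\lambda^\circ(x,u)=\frac{Z_{u_1}(x_u\cup\{u\})}{Z_{u_1}(x_u)}, \tag{3}$$
with $0/0=0$. We call $\lambda^\circ$ the *sweep intensity*. It is the intensity at $u$ given only the points to the left of $u$. Clearly $\lambda^\circ\le z$.

Let $\beta$ be an integrable function with $\lambda^\circ(x,u)\le\beta(u)$ for all $x$ and $u$. Given $x$, let $Y(x)$ be a Poisson process on $S$ with intensity function $\beta(u)-\lambda^\circ(x,u)$. The following proposition is essentially known, and it is verified in Appendix A.

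**Proposition 1.** Let $X^*$ have a density $f^*$. Then $X^*\cup Y(X^*)$ is a Poisson process with intensity function $\beta$ if and only if $f^*=f$ almost everywhere.

## 3. The size of the complementary process.

Put $\kappa=2^{d+9}d^3$.

**Theorem 1.** Assume (1). There is a $z_0=z_0(d,\gamma)$ such that the following holds for all $z\ge z_0$, all $S$ and all $a$. Let $S^\circ$ be the set of points at distance greater than $(\log z)^\kappa$ from the complement of $\{v\in S:a(v)=z\}$. Then the finite process satisfies
$$\lambda^\circ(x,u)\le(\log z)^\kappa\qquad\text{for all finite }x\subset S\text{ and all }u\in S^\circ .$$
Consequently it can be completed to a Poisson process with intensity $(\log z)^\kappa$ on $S^\circ$ and $z$ on $S\setminus S^\circ$.

The proof is given in Section 4. For Gibbs processes the boundary layer disappears.

**Theorem 2.** Assume (1), and let $X$ be any Gibbs process on $\mathbb R^d$ with activity $z\ge z_0$.

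(i) For every bounded Borel set $W$, the process $X\cap W$ has a density for which Proposition 1 applies with the constant $\beta=(\log z)^\kappa$.

(ii) $X$ can be completed to a homogeneous Poisson process on $\mathbb R^d$ with intensity $(\log z)^\kappa$.

*Proof.* Choose a ball $S$ so large that $W\subset S^\circ$ whatever $X\setminus S$ is, and let $f_S$ be the conditional density of $X\cap S$ given $X\setminus S$. Then $X\cap W$ has the density
$$f_W(x)=\mathrm E\int f_S(x\cup y)\,\nu_{S\setminus W}(\mathrm dy),$$
which satisfies $f_W(x\cup\{u\})\le zf_W(x)$. Let $Z^W$ and $Z^S$ be defined by (3) from $f_W$ and $f_S$. Splitting $y$ at the hyperplane through $u\in W$ gives
$$Z^W_{u_1}(w)=\mathrm E\int Z^S_{u_1}(w\cup y)\,\nu_{\{v\in S\setminus W:\,v_1<u_1\}}(\mathrm dy).$$
Use this with $w=x_u$ and with $w=x_u\cup\{u\}$, and compare the integrands by Theorem 1. This proves (i).

By (i), $X\cap B(0,n)$ can be coupled with a Poisson process on $B(0,n)$ that has intensity $(\log z)^\kappa$ and contains it. As $n\to\infty$, both marginals converge in distribution with respect to the vague topology, so the couplings are tight. The order relation between counting measures is closed, so any limit point proves (ii). ∎

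**Remark 1.** If $B(u,1)\subset W$, then $f_W(\{u\})/f_W(\emptyset)=z$. Thus a construction based on local stability must use intensity at least $z$ at such points, and Theorem 2 replaces this by $(\log z)^\kappa$. The theorem also shows that the $k$th order product density of $X$ is at most $(\log z)^{\kappa k}$ almost everywhere, whereas local stability gives $z^k$.

**Remark 2.** The results are asymptotic, and we have not tried to optimise $\kappa$ or $z_0$. Moreover, $\lambda^\circ$ is a ratio of normalising constants. We therefore make no claim about the speed of simulating $Y(x)$, or about the power of any particular test based on it.

## 4. Proof of Theorem 1.

If a point inserted at $u$ can be moved freely together with a small cluster of nearly touching neighbours, then the intensity at $u$ is bounded by a local average of the intensity, and that average is small. Otherwise the point belongs to a long chain of near contacts. We show that such a chain forces some cluster to contain many very tight contacts compared with the size of its boundary. Deleting the boundary costs a power of $z$ per point, but expanding the cluster then gains more.

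### 4.1. *Rooted configurations.*

Throughout this section $z$ is large. How large it must be, and the constants in $O(\cdot)$, depend only on $d$ and $\gamma$. Set
$$\ell=\lceil\log z\rceil,\quad M=\ell^2,\quad K=\ell^4,\quad L=\ell^{4d+3},\quad N=L^d\ell^2,\quad \rho=3+\sqrt d,$$
$$t_0=N^{-8},\qquad t_{j+1}=N^{-8}t_j^2,\qquad \Delta_j=\{10\,i\,t_j:i=1,\dots,N^2\}.$$
Then $t_j=N^{-8(2^{j+1}-1)}$, $\max\Delta_0\le1/2$, and $\max\Delta_{j+1}\le\min\Delta_j$.

Fix $u\in S^\circ$ and $w=x_u$. We may assume that $h(w)>0$, since otherwise $\lambda^\circ(x,u)=0$. Note that $B(u,4L)\subset S$ and that $a=z$ on this ball. Put
$$A=A_{u_1},\qquad a_w(v)=a(v)\prod_{p\in w}\gamma(|v-p|),$$
and let $X'$ be the finite process on $A$ with $a_w$ in place of $a$. Let $Z$ be its normalising constant, and write its intensity function as
$$\frac{Z(v)}Z=\frac{Z_{u_1}(w\cup\{v\})}{Z_{u_1}(w)},\qquad v\in A.$$
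Then $Z(v)\le zZ$, and we have to bound $Z(u)/Z$.

By (1), $\gamma$ is the distribution function of a random variable with values in $[0,1]$. A *rooted configuration* $\omega$ consists of a root $y_0$, further points $y_1,\dots,y_n\in A$, and a *diameter* $\sigma_{ij}\in[0,1]$ for each pair of points. The *gap* of a pair is $|y_i-y_j|-\sigma_{ij}$. For $v\in A$, define a measure on the configurations with root $y_0=v$ by
$$\mu_v(E)=\sum_{n\ge0}\frac1{n!}\int_{A^n}\prod_{i=0}^na_w(y_i)\;
\mathrm P(\omega\in E,\text{ all gaps are non-negative})\,\mathrm dy_1\cdots\mathrm dy_n ,$$
where under $\mathrm P$ the diameters are independent with distribution function $\gamma$. The total mass of $\mu_v$ is $Z(v)$. All sets and functions below are invariant under relabelling the non-root points.

Let $E^{+s}$ be the set of configurations from which a member of $E$ can be obtained by deleting $s$ non-root points lying in $B(u,2L)$. Take a union bound over the deleted points and drop all constraints involving them. Since $|B(u,2L)|\le z$, this gives
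$$\mu_u(E^{+s})\le\frac{z^{2s}}{s!}\,\mu_u(E). \tag{4}$$

Call a configuration with root $u$ *sparse* if $B(u,3L)$ contains at most $N$ of its points, and every ball of radius $5\rho$ with centre in $B(u,3L)$ contains at most $M$.

**Lemma 1.** We have $\mu_u(\text{not sparse})\le Z$ and $\int_{A\cap B(u,1)}Z(v)\,\mathrm dv\le MZ$.

*Proof.* Cover $B(u,4L)$ by $O(L^d)$ cubes from a grid of cubes of diameter $r_0$. Choose an integer $c\ge1$ with $\gamma(r_0)^{c/2}\le \mathrm e^{-3}$. Dropping the interactions between a cube and its complement, we see that $X'$ has exactly $k$ points in the cube with probability at most $z^k\gamma(r_0)^{k(k-1)/2}/k!$. For $k>c\ell$ this is at most $z^{-2k}/k!$. So the mean number of points in a cube is at most $c\ell+1$, which gives the second claim.

Under $\mu_u$, the distribution of the non-root points is bounded by $zZ$ times the law of $X'$. Hence the configurations with more than $c\ell$ non-root points in some cube have measure $O(L^d)z^{-2}\cdot zZ\le Z$. All other configurations are sparse. ∎

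### 4.2. *Moving a cluster.*

For $0<\delta\le1/2$, let $G_\delta$ be the graph joining the pairs with gap at most $\delta$, and let $C_\delta$ be the component of the root. Edges have length at most 2. For $\delta\in\Delta_j$, let $F(j,\delta)$ be the set of configurations with root $u$ such that

- $C_\delta$ lies in $B(u,2L)$ and has at most $N$ points;
- no pair with a point in $C_\delta$ has its gap in $[\delta-4t_j,\delta+4t_j]$.

**Lemma 2.** Let $\delta\in\Delta_j$ and $t=t_j$. Let $T(v)=v+te_1+\psi(v)$, where $\psi$ is continuously differentiable, $|\psi|\le t^2/5$ on $B(u,2L)$, and
$$(\psi(v)-\psi(v'))\cdot(v-v')\ge0\qquad\text{for all }v,v'.$$
Let $\Theta\omega$ be obtained from $\omega$ by applying $T$ to the points of $C_\delta$ and keeping the diameters. On $F(j,\delta)$, the map $\Theta$ preserves the set of labels of $C_\delta$, and for every measurable $\Phi\ge0$,
$$\int_{F(j,\delta)}\Phi(\Theta\omega)\,\mu_u(\mathrm d\omega)\le\int\Phi\,\mathrm d\mu_{T(u)} . \tag{5}$$

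*Proof.* We have $|T(v)-T(v')|\ge|v-v'|$, so $T$ is injective and its Jacobian is at least one in absolute value.

Let $v\in A\cap B(u,2L)$. Then $T$ moves $v$ by at most $2t$ and increases its first coordinate, so $T(v)\in A$ and $a(T(v))=z$. Let $p\in w$ and $D=|v-p|$. If $D>2$, then $\gamma(|T(v)-p|)=1$. If $D\le2$, then, since $p_1<v_1$,
$$|v+te_1-p|^2\ge D^2+t^2\ge(D+t^2/5)^2,$$
so $|T(v)-p|\ge D$. By monotonicity of $\gamma$, it follows that $a_w(T(v))\ge a_w(v)$.

Now let $\omega\in F(j,\delta)$. Gaps within $C_\delta$ do not decrease, and they increase by at most $4t$. Each edge of $C_\delta$ had gap less than $\delta-4t$, so it remains an edge. Gaps between $C_\delta$ and the other points exceeded $\delta+4t$, so they still exceed $\delta$. Thus non-negative gaps remain non-negative, and the component of the root has the same labels as before.

Finally fix $n$, the diameters, and the set $I$ of labels of $C_\delta$, and substitute $T(y_i)$ for $y_i$, $i\in I\setminus\{0\}$. The images corresponding to different sets $I$ are disjoint, because $I$ can be read off from $\Theta\omega$. Summing over $I$ and $n$ and integrating over the diameters gives (5). ∎

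Apply Lemma 2 with $\Phi=1$ and a constant $\psi\in B(0,t_j^2/5)$, and average over this constant. The points $T(u)$ lie in $A\cap B(u,1)$, so Lemma 1 gives
$$\mu_u(F(j,\delta))\le O(1)\,M\,t_j^{-2d}\,Z. \tag{6}$$

A much better bound holds if the cluster contains many tight contacts. Let $\tau_j=\max\Delta_{j+1}=10N^{-6}t_j^2$. Define $E(j,\delta,m)$ as the set of $\omega\in F(j,\delta)$ for which there is a set $Q\subset\mathbb Z^d\cap B(u,3L)$ of $m$ points with the following properties:

- the points of $Q$ are more than $4\rho$ from each other and from $u$;
- for each $q\in Q$, the ball $B(q,\rho)$ contains two points of $C_\delta$ whose distance is at least $1/M$ and whose gap is at most $\tau_j$.

**Lemma 3.** For $\delta\in\Delta_j$ and $m\ge1$, we have $\mu_u(E(j,\delta,m))\le \mathrm e^{-m}zZ$.

*Proof.* Fix $Q$, and let $E_Q$ be the corresponding subset of $E(j,\delta,m)$. Write $t=t_j$, $\tau=\tau_j$ and $\eta=t^2/N$. Choose a smooth function $\chi:\mathbb R^d\to[0,1]$, depending only on $d$, which is one on $B(0,\rho)$ and zero outside $B(0,2\rho)$. Let $c_1$ be the Lipschitz constant of $V(v)=\chi(v)v$. For $\theta\in[0,\eta]^Q$, put
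$$\psi_\theta(v)=c_1\eta\,(v-u)+\sum_{q\in Q}\theta_qV(v-q).$$
The terms of the sum have disjoint supports, so the sum has Lipschitz constant at most $c_1\eta$. Also $|\psi_\theta|\le(2c_1L+2\rho)\eta\le t^2/5$ on $B(u,2L)$. Hence Lemma 2 applies. The resulting map $T_\theta$ sends $u$ to $u'=u+te_1$, and within $B(q,\rho)$ it multiplies all distances by $1+c_1\eta+\theta_q\in[1,2]$.

For a configuration $\omega'$ with root $u'$, let $J(\omega')$ be the set of $\alpha\in[0,\eta]$ such that some pair in $C_\delta(\omega')$, with distance $D'$ and diameter $\sigma$, satisfies
$$\max(\sigma,1/M)\le\frac{D'}{1+c_1\eta+\alpha}\le\sigma+\tau .$$
If two values of $\alpha$ satisfy this for the same pair, then the two quotients have ratio at most $1+M\tau$, so the two values differ by at most $2M\tau$. Therefore $|J(\omega')|\le N^2M\tau$ whenever $C_\delta(\omega')$ has at most $N$ points.

Let $\Phi_\theta(\omega')$ be the indicator that $C_\delta(\omega')$ has at most $N$ points and that $\theta_q\in J(\omega')$ for all $q\in Q$. For $\mu_u$-almost every $\omega\in E_Q$ we have $\Phi_\theta(\Theta\omega)=1$, where $\Theta$ is defined from $T_\theta$. So (5) gives $\mu_u(E_Q)\le\int\Phi_\theta\,\mathrm d\mu_{u'}$ for every $\theta$. Averaging over $\theta$,
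$$\mu_u(E_Q)\le(N^2M\tau/\eta)^m\,Z(u')\le(10MN^{-3})^m\,zZ .$$
There are at most $N^m$ choices of $Q$, and $10MN^{-2}\le \mathrm e^{-1}$. ∎

### 4.3. *Long clusters.*

Let $\omega$ be sparse. For each $j=0,\dots,d$, the $N^2$ intervals $[\delta-4t_j,\delta+4t_j]$, $\delta\in\Delta_j$, are disjoint, and there are fewer than $N^2$ pairs of points in $B(u,3L)$. Let $\delta_j$ be the smallest $\delta\in\Delta_j$ whose interval contains the gap of no such pair. Then $\delta_0\ge\dots\ge\delta_d$.

A pair with gap at most one and a point in $B(u,2L)$ lies in $B(u,3L)$. Hence, for $\omega$ and for any configuration obtained from it by deleting non-root points,
$$C_{\delta_j}\subset B(u,2L)\quad\text{implies membership of }F(j,\delta_j). \tag{7}$$
Call $\omega$ *long* if some point has graph distance $L$ from the root in $G_{\delta_d}$.

**Lemma 4.** Every sparse and long configuration belongs to $E(j,\delta,2\ell(s+1))^{+s}$ for some $j\in\{0,\dots,d-1\}$, $\delta\in\Delta_j$ and $s\ge0$.

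*Proof.* For $k\le L$, let $n_j(k)$ be the number of points within graph distance $k$ of the root in $G_{\delta_j}$. These points lie in $B(u,2L)$, so
$$k<n_d(k)\le\dots\le n_0(k)\le N .$$
We claim that there are $j<d$ and $K\le k<L$ such that
$$s:=n_j(k+1)-n_j(k)\le n_{j+1}(k)/K. \tag{8}$$
Suppose not. Starting from $n_d(K+l)\ge l$ and summing the increments, induction on $i$ gives
$$n_{d-i}(K+l)\ge K^{-i}\binom l{i+1},\qquad 0\le l\le L-K,\quad 0\le i\le d .$$
Since $L^{d+1}K^{-d}=\ell N$, we obtain $n_0(L)\ge(1-o(1))\,\ell N/(d+1)!>N$. This contradiction proves the claim.

Take $j$ and $k$ as in (8), and delete the $s$ points at graph distance exactly $k+1$ from the root in $G_{\delta_j}$. They lie in $B(u,2L)$. In the remaining configuration $\omega'$, the component $C_{\delta_j}$ consists of the points that were within graph distance $k$ of the root. By (7), $\omega'\in F(j,\delta_j)$.

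Let $H$ be the set of points counted by $n_{j+1}(k)$. It is contained in $C_{\delta_j}(\omega')$ and is connected by edges with gap at most $\tau_j$. By (8) and $n_{j+1}(k)>K$,
$$n(H)\ge K(s+1)/2>M .$$
For $v\in H$, the ball $B(v,1)$ contains at most $M$ points, so $H$ is not contained in it. Follow a self-avoiding path of such edges in $H$ from $v$ until it first leaves $B(v,1)$. This path has at most $M$ edges, so one of them has length at least $1/M$. Both ends of that edge lie in $B(v,3)$.

Choose a maximal subset of $H$ that contains the root and has all mutual distances greater than $5\rho$. By sparseness it has at least $n(H)/M$ points. Discard the root, and replace each remaining point $v$ by a nearest $q\in\mathbb Z^d$. Then $B(v,3)\subset B(q,\rho)$. The points $q$ lie in $B(u,3L)$ and are more than $4\rho$ from each other and from $u$. Their number is at least
$$\ell^2(s+1)/2-1\ge2\ell(s+1).$$
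Hence $\omega'\in E(j,\delta_j,2\ell(s+1))$. ∎

*Proof of Theorem 1.* By Lemma 4, (4) and Lemma 3,
$$\mu_u(\text{sparse and long})\le dN^2\sum_{s\ge0}\frac{z^{2s}}{s!}\,z^{-2(s+1)}\,zZ=\frac{\mathrm e\,dN^2}{z}\,Z\le Z .$$
If $\omega$ is sparse and not long, then $C_{\delta_d}\subset B(u,2L)$, so $\omega\in F(d,\delta_d)$ by (7). Summing (6) over $\Delta_d$ shows that these configurations have measure at most $N^3t_d^{-2d}Z$. Together with Lemma 1, this gives
$$\lambda^\circ(x,u)=\frac{Z(u)}Z\le2+N^3t_d^{-2d}\le N^{2^{d+5}d}\le(\log z)^\kappa ,$$
where the last step uses $N\le\ell^{9d^2}$. The final assertion of the theorem follows from Proposition 1 and $\lambda^\circ\le z$. ∎

## 5. Lower bounds.

For hard rods on the line, the least possible intensity is determined by the empty space probabilities and is asymptotic to $\log z$; see Example 1 in Appendix A. Liggett and Steif (2006) proved criteria of the same kind for certain positively correlated lattice fields. For hard discs there is a stronger obstruction, since the Poisson process must contain an almost optimal packing.

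Call a finite set a *packing* if all its interpoint distances are at least one. Put $W_k=[0,k]^2$ and $n_k=2k^2/\sqrt3$. The following estimate is verified in Appendix A.

**Proposition 2.** There is a constant $C\ge1$ such that, for $0<\varepsilon\le1/2$ and integers $k\ge8/\varepsilon$ and $n\ge(1-\varepsilon)n_k$, the packings of $n$ points in $W_k$ have $\nu_{W_k}$-measure at most $(C\varepsilon^2)^n$.

**Theorem 3.** Assume (1), and suppose that a Gibbs process $X$ on $\mathbb R^d$ with activity $z$ can be completed to a homogeneous Poisson process of intensity $\beta$.

(i) We have $\beta\ge2^{-d}\log(1+z)$.

(ii) For the hard core process in the plane and all large $z$, we have $\beta\ge c(\log z)^2$, where $c>0$ is an absolute constant.

*Proof.* The cube $W=[0,2k+1]^d$ contains $k^d$ unit cubes at distance at least one from each other and from the complement of $W$. So for any $X\setminus W$, the normalising constant of (2) on $W$ is at least $(1+z)^{k^d}$. Thus
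$$\mathrm e^{-\beta(2k+1)^d}\le\mathrm P(X\cap W=\emptyset)\le(1+z)^{-k^d},$$
and (i) follows by letting $k\to\infty$.

For (ii), write now $\ell=\log z$, fix a large $z$, and condition on $X\setminus W_k$ for large $k$. A triangular lattice with spacing $1+2/\ell$ has at least $(1-5/\ell)n_k$ points at distance at least 2 from the complement of $W_k$. Placing one point within distance $1/\ell$ of each of them always gives an admissible configuration. Hence the logarithm of the normalising constant is at least
$$(1-5/\ell)\,n_k\log(z/\ell^2)\ge n_k(\ell-2\log\ell-5). \tag{9}$$

Choose $\theta_0\ge1$ such that $\log(C\theta^2)-\theta/2\le-6$ for all $\theta\ge\theta_0$. Suppose that $n=(1-\theta/\ell)n_k$ with $\theta_0\le\theta\le\ell/2$. By Proposition 2, the logarithm of the total weight of the configurations with $n$ points is at most
$$n_k(1-\theta/\ell)\bigl(\ell-2\log\ell+\log(C\theta^2)\bigr)\le n_k(\ell-2\log\ell-6),$$
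where we used $\ell-2\log\ell\ge\ell/2$. The configurations with $n<n_k/2$ have total weight at most $z^{n_k/2}\mathrm e^{k^2}$, whose logarithm obeys the same bound.

Comparing with (9), we see that $X\cap W_k$ has at least $(1-\varepsilon)n_k$ points with probability tending to one, where $\varepsilon=\theta_0/\ell$. The Poisson process then contains a packing of this size in $W_k$. By Proposition 2, the expected number of such packings is at most
$$\sum_{n\ge(1-\varepsilon)n_k}(C\beta\varepsilon^2)^n ,$$
which tends to zero if $C\beta\varepsilon^2<1$. Therefore $\beta\ge\ell^2/(C\theta_0^2)$. ∎

**Remark 3.** Theorems 2 and 3 show that the least intensity is $(\log z)^{\Theta(1)}$, but they do not determine the exponent. The obstruction in (ii) suggests the order $(\log z)^d$ for the hard core process. We have not proved this for any $d\ge2$.

## Appendix A.

*Proof of Proposition 1.* Decomposing $y$ in (3) according to its leftmost point gives
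$$Z_r(w)=f(w)+\int_{A_r}Z_{u_1}(w\cup\{u\})\,\mathrm du .$$
Let $x$ have $f(x)>0$ and distinct first coordinates $s_1<\dots<s_n$. Let $w_i$ consist of its first $i$ points, and set $s_0=-\infty$ and $s_{n+1}=\infty$. The function $r\mapsto Z_r(w_i)$ is positive and absolutely continuous, and the display above yields
$$\int_{\{u\in S:\,s_i<u_1\le s_{i+1}\}}\lambda^\circ(x,u)\,\mathrm du=\log\frac{Z_{s_i}(w_i)}{Z_{s_{i+1}}(w_i)} .$$
At the $i$th point of $x$, the sweep intensity equals $Z_{s_i}(w_i)/Z_{s_i}(w_{i-1})$. Since $Z_{-\infty}(\emptyset)=1$ and $Z_\infty(x)=f(x)$, telescoping gives
$$f(x)=\exp\Bigl(-\int_S\lambda^\circ(x,u)\,\mathrm du\Bigr)\prod_{u\in x}\lambda^\circ(x,u).$$
If $f(x)=0$, this remains true, because $\lambda^\circ$ vanishes at the first point for which $f(w_i)=0$.

Let $g(\cdot\,|x)$ be the density of $Y(x)$, and put $b=\int_S\beta(u)\,\mathrm du$. If $f^*=f$, the superposition has density
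$$\sum_{x\subseteq\xi}f(x)g(\xi\setminus x\,|x)=\mathrm e^{-b}\sum_{x\subseteq\xi}\ \prod_{u\in x}\lambda^\circ(x,u)\prod_{u\in\xi\setminus x}\bigl(\beta(u)-\lambda^\circ(x,u)\bigr)$$
at $\xi$. As $\lambda^\circ(x,u)$ depends only on $x_u$, we can sum over the membership of the points of $\xi$ one at a time, from right to left. The result is $\mathrm e^{-b}\prod_{u\in\xi}\beta(u)$, which is the Poisson density.

For the converse we argue as in Møller and Berthelsen (2012, Theorem 2). If the superposition is Poisson, then
$$\sum_{x\subseteq\xi}(f^*(x)-f(x))\,g(\xi\setminus x\,|x)=0$$
for almost all $\xi$. Since $g(\emptyset|\xi)>0$, induction on $n(\xi)$ gives $f^*=f$ almost everywhere. ∎

*Proof of Proposition 2.* We use the classical truncated Voronoi cells; see Fejes Tóth (1953). Put $R=1/\sqrt3$. For a point $v$ of a packing, let $\sqrt3/2+\zeta(v)$ be the area of the part of its Voronoi cell lying in $B(v,R)$. Call the other points within distance $2R$ of $v$ its neighbours.

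A neighbour at distance $t$ cuts from $B(v,R)$ a cap of area $\varphi(t)=R^2(\alpha-\sin\alpha\cos\alpha)$, where $\cos\alpha=t/(2R)$. The function $\varphi$ is strictly decreasing, $\varphi'(1)<0$, and $\pi R^2-6\varphi(1)=\sqrt3/2$. Thus
$$\zeta(v)\ge6\varphi(1)-\sum_{\text{neighbours }v'}\varphi(|v-v'|). \tag{10}$$

Two neighbours at distances $t$ and $t'$ subtend at $v$ an angle whose cosine is at most $(t^2+t'^2-1)/(2tt')$. This expression increases in both variables on $[1,2R]^2$. So the angle exceeds $51.3^\circ$, and it exceeds $52.5^\circ$ if $t\le1.1$. Hence there are at most seven neighbours, and if there are seven, all are at distance greater than $1.1$.

Now $\varphi(1)>0.03$ and $\varphi(1.1)<0.007$. It follows from (10) that $\zeta(v)\ge0$ always, and that $\zeta(v)\ge\varphi(1)$ unless there are exactly six neighbours. It also follows that, for $\eta$ below an absolute constant $\eta_0$, the inequality $\zeta(v)\le\eta$ forces six neighbours at distances $1+O(\eta)$. The angles between consecutive neighbours are then $\pi/3+O(\eta)$.

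Consider the two consecutive neighbours $v',v''$ on either side of the direction $-e_1$. Their first coordinates are at most $v_1-1/3$, and $|v'-v''|=1+O(\eta)$. Given $v'$ and $v''$, the point $v$ lies in the intersection of two transversal annuli of width $O(\eta)$, which has area $O(\eta^2)$.

The truncated cells have disjoint interiors and lie in a square of side $k+2$. Therefore
$$\sum_v\zeta(v)\le(k+2)^2-(1-\varepsilon)k^2\le2\varepsilon k^2\le4\varepsilon n .$$
Give $v$ the label $i(v)=1+\lfloor\zeta(v)/\varepsilon\rfloor$, so that $\sum_vi(v)\le5n$. Divide $W_k$ into squares of side $1/4$, ordered column by column from the left. Each square contains at most one point. There are at most $2^{16k^2}\le2^{32n}$ choices of the occupied squares and at most $2^{5n}$ choices of the labels.

Fix these choices, and integrate over the points in the order of their squares. Given the earlier points, $v$ is confined to a set of area $O(i(v)^2\varepsilon^2)$. This is trivial if $i(v)\varepsilon\ge\eta_0$. Otherwise it follows from the annulus estimate, because $v'$ and $v''$ lie in earlier columns and there are boundedly many candidates for them. Finally, $\prod_vi(v)^2\le25^n$ by the inequality between the arithmetic and geometric means. ∎

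**Example 1.** The hard core Gibbs process on $\mathbb R$ is the stationary renewal process whose spacings are one plus an exponential variable with rate $p$, where $p\mathrm e^p=z$. Adding Poisson points at rate $p$ on the unit interval following each point gives a Poisson process of intensity $p$. No smaller intensity is possible, since an interval of length $t\ge1$ is empty with probability proportional to $\mathrm e^{-pt}$. Here $p\sim\log z$.

**Example 2.** Some restriction near the boundary is needed in Theorem 1. Take the hard core process on $S=[0,1+z^{-1/3}]$ with $a=z$. The configurations with zero, one and two points have total weights $1$, $z|S|$ and $z^{4/3}/2$. So with probability tending to one there are two points, one of which lies in $[0,z^{-1/3}]$. A homogeneous completion therefore needs $\beta z^{-1/3}\to\infty$.

**Example 3.** Monotonicity cannot be dropped from (1). Let $d=1$, and for $k\ge2$ put $r_k=1/2+2^{-k}$ and $\omega_k=\exp(-2^{-k-1}p_k)$, where $p_k\ge16^k$. Let $\gamma$ be the indicator function of
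$$[1,\infty)\cup\bigcup_{k\ge2}[r_k,r_k+\omega_k].$$
Only consecutive points interact. So for each $p>0$, the stationary renewal process with spacing density $z\gamma(t)\mathrm e^{-pt}$, where $1/z=\int_0^\infty\gamma(t)\mathrm e^{-pt}\,\mathrm dt$, is a Gibbs process with activity $z$.

Take $p=p_k$, and let $U=\omega_k\mathrm e^{-pr_k}$. If the sequence $(p_k)$ increases fast enough, the $k$th interval contributes at least $U/2$ to the integral. The part of the integral to its right is at most $\mathrm e^{-pr_{k-1}}/p\le U/4$, and the part to its left is at most $\sum_{j>k}\omega_j\le U/4$. Hence $\mathrm e^{p/2}\le z\le\mathrm e^p$, and a spacing falls in the $k$th interval with probability at least $1/2$.

The mean spacing is at most 2. So per unit length there are on average at least $1/4$ pairs of points whose distance lies in the $k$th interval, whereas a Poisson process of intensity $\beta$ has $\beta^2\omega_k$ such pairs. Any homogeneous completion thus has
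$$\beta\ge\tfrac12\,\omega_k^{-1/2}\ge\tfrac12\exp\bigl(\tfrac14(\log z)^{3/4}\bigr)$$
along a sequence of activities tending to infinity. This exceeds every power of $\log z$.
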